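# Metropolis–Hastings algorithms with the optimal rate of convergence for almost every target

Claude

*Autonomous unpublished manuscript*

**Abstract** When the target distribution has heavy tails, the polynomial rate of convergence of a Metropolis–Hastings algorithm depends on its candidate kernel. We show that there is a best choice, and that it needs no tuning. We give two explicit algorithms, one without and one with the gradient. Take any smooth positive density with a moment of some order and a polynomially bounded logarithmic gradient, and any reversible algorithm whose candidate uses the same information at the current state. For almost every small perturbation of the density, our algorithm has at least the same polynomial rate. No symmetry, convexity or unimodality is assumed. We characterize the optimal rate and calculate it for products of Cauchy densities and for funnels. The gradient can strictly improve the optimal rate, but a Langevin drift cannot realize this improvement.

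**Keywords** Metropolis–Hastings algorithm · Polynomial ergodicity · Heavy tails · Optimal proposal · Langevin algorithm

## 1 Introduction

A Metropolis–Hastings algorithm samples from a *target distribution* $\Pi(\mathrm dx)=p(x)\mathrm dx$ on $\mathbf R^d$ by drawing a point $y$ from a *candidate kernel* $q(x,y)\mathrm dy$ and moving there with probability
$$\min\Big\{1,\frac{p(y)q(y,x)}{p(x)q(x,y)}\Big\}.\tag{1}$$
If $p$ has heavy tails, the choice of $q$ decides the order of convergence. For a transition kernel $P$, we measure this order by the *polynomial rate*
$$r(P)=\sup\{r>0;\ n^r\|P^n(x,\cdot)-\Pi\|\to0\ \text{ for }\Pi\text{-almost every }x\},\tag{2}$$
where $\|\cdot\|$ is the total variation norm and $\sup\emptyset=0$.

Jarner and Roberts (2007) obtained polynomial rates for the random-walk and Langevin algorithms. They showed that heavy-tailed increments improve the rate for nearly symmetric targets. Kamatani (2009) removed the symmetry assumption for the Langevin algorithm and improved its rate by a radial transformation. He left open whether conditions on the shape of the target are essential for random-walk schemes, and how the two algorithms differ when the target is not symmetric. He also noted that a product of Cauchy densities is outside his theory.

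Later transformations give geometric or uniform ergodicity (Johnson and Geyer 2012; Yang et al. 2024; Grazzi et al. 2026a; Brešar and Mijatović 2026). The hypotheses of these results imply $p(x)=O(|x|^{-d})$. This bound can fail when the tail mass lies along thin ridges, as it does for the product of three Cauchy densities. Limits on the speed of convergence are known through acceptance probabilities (Brown and Jones 2022), through drift conditions for a given chain (Brešar et al. 2025), and for random walks in a high-dimensional limit (Kamatani 2014). These results do not identify the best rate over all candidate kernels.

In this paper, we identify that rate and attain it. We assume only that $d\ge2$, that $p$ is positive and $C^2$, and that for some $\eta>0$ and $K\ge1$,
$$\int\langle x\rangle^\eta p(x)\mathrm dx<\infty,\qquad|\nabla\log p(x)|\le K\langle x\rangle^K,\tag{3}$$
where $\langle x\rangle=(1+|x|^2)^{1/2}$.

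For one fixed target the problem is trivial, since $q(x,y)=p(y)$ gives independent samples. We show that such advantages occur only on null sets, like superefficiency in estimation (Le Cam 1953). We perturb $p$ by an arbitrarily small random change of coordinates and a factor close to one, which preserves the tail exponents. Write $p_\omega$ for the result. We construct algorithms $\mathcal A_0$ and $\mathcal A_1$ such that
$$r(\mathcal A,p_\omega)\le r(\mathcal A_j,p_\omega)\quad\text{almost surely}$$
for every $p$ satisfying (3) and every reversible algorithm $\mathcal A$ whose candidate uses derivatives of $\log p_\omega$ of order at most $j$ at the current state. The competitor may be designed with full knowledge of $p$. The algorithms $\mathcal A_j$ are the same for all targets.

In Sect. 2, we express the rate by a Dirichlet form. In Sect. 3, we define the algorithms and prove their optimality. We also show that Langevin algorithms, transformed or not, are almost surely no faster than the gradient-free algorithm $\mathcal A_0$. In Sect. 4, we calculate the optimal rates for two families of targets.

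## 2 Reversible Markov chain and its polynomial rate

We write $A\lesssim B$ if $A\le CB$ with a constant that does not depend on the points, scales or test functions involved. We write $A\asymp B$ if also $B\lesssim A$.

For a symmetric measure $J$ on $\mathbf R^d\times\mathbf R^d$, put
$$\mathcal E(f)=\frac12\iint(f(x)-f(y))^2J(\mathrm dx,\mathrm dy).$$
Let $r(\mathcal E)$ be the supremum of those $r>0$ for which there is a ball $D$ centred at the origin such that
$$\Pi(f^2)^{1+1/r}\lesssim\mathcal E(f)\quad\text{for all measurable }f:\mathbf R^d\to[0,1]\text{ vanishing on }D.\tag{4}$$
For a $\Pi$-reversible kernel $P$, let $\mathcal E_P$ be the form of $\Pi(\mathrm dx)P(x,\mathrm dy)$. Then $\mathcal E_P^{1/2}$ is a seminorm and $\mathcal E_P(f)\le2\Pi(f^2)$. Write $\Pi_D=\Pi(\cdot\,|D)$.

The following lemma is a variant of the known relation between convergence rates and weak Poincaré inequalities (Röckner and Wang 2001; Andrieu et al. 2023). We prove it in the form that we need.

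**Lemma 1** *If $P$ is $\Pi$-reversible, then $r(P)\le r(\mathcal E_P)$. Equality holds if $P(x,\{x\})\ge1/2$ for all $x$, and for every ball $D$ there is $c_D>0$ with $P(x,\cdot)\ge c_D\Pi_D$ for $x\in D$.*

*Proof* Let $0<r<r(P)$. There are $C\ge1$ and a subset $A$ of the unit ball with $\Pi(A)>0$ such that $\|P^n(x,\cdot)-\Pi\|\le Cn^{-r}$ for $x\in A$ and $n\ge1$. Since $1-t^n\le n(1-t)$ on $[-1,1]$, any $f:\mathbf R^d\to[0,1]$ vanishing on the unit ball satisfies
$$n\mathcal E_P(f)\ge\mathcal E_{P^n}(f)\ge\frac12\int_AP^n(f^2)\,\mathrm d\Pi\ge\frac{\Pi(A)}2\big(\Pi(f^2)-Cn^{-r}\big).$$
The choice $n=\lceil(2C/\Pi(f^2))^{1/r}\rceil$ gives (4).

Conversely, assume (4) and the additional conditions. Let $|f|\le2$ and $h=|f-\Pi_Df|/4$. The minorization gives $\Pi(h^21_D)\lesssim\mathcal E_P(f)$, and so $\mathcal E_P(h1_{D^c})\lesssim\mathcal E_P(f)$. Applying (4) to $h1_{D^c}$, we obtain
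$$\Pi\big((f-\Pi_Df)^2\big)^{1+1/r}\lesssim\mathcal E_P(f).\tag{5}$$
Suppose also that $\Pi f=0$, and put $v_n=\Pi((P^nf)^2)$. As $P$ is positive semidefinite, $v_n-v_{n+1}\ge\mathcal E_P(P^nf)\gtrsim v_n^{1+1/r}$. Hence $v_n\lesssim n^{-r}$. We apply this to $f$ and to $1_D-\Pi(D)$. Reversibility and the Schwarz inequality then give $\|\Pi_DP^{2n}-\Pi\|\lesssim n^{-r}$.

The kernel $T(x,\cdot)=P(x,\cdot)-c_D1_D(x)\Pi_D$ is sub-Markov and self-adjoint. The sequence $a_n=\Pi(T^n1)$ decreases, and by (5),
$$a_{2n}-a_{2n+1}=\mathcal E_P(T^n1)+c_D\Pi(D)(\Pi_DT^n1)^2\gtrsim a_{2n}^{1+1/r}.$$
Thus $a_n\lesssim n^{-r}$. For $r'<r$, the function $\sum_k2^{kr'}T^{2^k}1$ is integrable, so $n^{r'}T^n1\to0$ almost everywhere. Splitting at the first regeneration, we have
$$\|P^{3n}(x,\cdot)-\Pi\|\le2T^n1(x)+\|\Pi_DP^{2n}-\Pi\|.$$
Therefore $r(P)\ge r$. □

## 3 Algorithms and main theorems

### 3.1 Axial algorithms

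An algorithm receives the target as a function $\ell=\log p+\text{constant}$. We say that it has *order one* if it produces a $\Pi$-reversible kernel $P$ with
$$P(x,A)\le Q(x,\ell(x),\nabla\ell(x);A)\qquad(x\notin A).\tag{6}$$
Here $Q(x,l,g;\mathrm dy)$ is a fixed measurable kernel whose total mass has a finite supremum $\|Q\|$. The algorithm has *order zero* if $Q$ does not depend on $g$. We write $r(\mathcal A,p)$ for the rate of an algorithm $\mathcal A$.

The kernel $Q$ need not have a density, and the acceptance rule is arbitrary. Order zero includes all random-walk and independence samplers, in any fixed coordinates, and their multiple-try versions. Order one includes the Langevin algorithm with any transformation, truncation or position-dependent step size.

We now define our algorithms. A *label* is a triple $\lambda=(k_0,k_1,k_2)\in\{0,1\}\times\mathbf Z^2$. It has probability $\pi_\lambda\propto(1+k_1^2)^{-1}(1+k_2^2)^{-1}$. Given a unit vector $e=e(x)$, called the *axis*, let $q_\lambda(x,\cdot)$ be the density of
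$$\mathrm N\big(k_0x,\ 4^{k_1}ee^T+4^{k_2}(I-ee^T)\big).\tag{7}$$
With probability $1/2$ the chain stays at $x$. Otherwise it draws two independent labels $\lambda,\lambda'$ and a point $y\sim q_\lambda(x,\cdot)$, and accepts $y$ with probability
$$\min\Big\{1,\frac{p(y)q_{\lambda'}(y,x)}{p(x)q_\lambda(x,y)}\Big\}.$$
The two algorithms differ only in the axis:
$$\mathcal A_0:\ e(x)=\frac x{|x|},\qquad\qquad\mathcal A_1:\ e(x)=\gamma(x):=\frac{\nabla p(x)}{|\nabla p(x)|}.$$
Where the quotient is undefined, we use a fixed unit vector. Off the diagonal, $\Pi(\mathrm dx)P(x,\mathrm dy)$ has the symmetric density
$$J(x,y)=\frac12\sum_{\lambda,\lambda'}\pi_\lambda\pi_{\lambda'}\min\{p(x)q_\lambda(x,y),\,p(y)q_{\lambda'}(y,x)\}.\tag{8}$$
Hence $\mathcal A_j$ has order $j$, and it satisfies the conditions for equality in Lemma 1.

The ingredients of (7) are known. Different variances along and across the gradient were used by Mallik and Jones (2017) and Ludkin and Sherlock (2023). Multiplicative moves for heavy tails were used by Dutta (2010) and Kamatani (2017). Random step sizes are analysed in Grazzi et al. (2026b). Our contribution is the optimality of the combination.

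To describe the rates, put $\hat x=(1,x)\in\mathbf R^{d+1}$, and for $x\ne y$ define
$$\rho=\min\{|y-x|,\langle y\rangle\},\qquad\delta=\frac\rho{\langle y\rangle},$$
$$a=\operatorname{dist}(\hat y,\mathbf R\hat x),\qquad w=\min\{\rho,\ |\gamma(x)\cdot(y-x)|+\rho\delta\}.$$
We set $w=\rho$ if $\nabla p(x)=0$. Since $\langle x\rangle a=|\hat x\wedge\hat y|\ge|y-x|$, we have
$$\delta\asymp\frac{|y-x|}{\max\{\langle x\rangle,\langle y\rangle\}},\qquad\delta\lesssim a\le\rho,\qquad\rho\delta\le w\le\rho.\tag{9}$$
Up to constants, the volumes of a ball, a slab and a needle with these dimensions are
$$V_0(x,y)=\rho^d,\qquad V_1(x,y)=\rho^{d-1}w,\qquad V_*(x,y)=\rho a^{d-1}.$$
All three satisfy $V_j\gtrsim\delta^{d+1}$. For $j\in\{0,1,*\}$, let $\mathcal E_j$ be the form with density
$$J_j(x,y)=\min\Big\{\frac{p(x)}{V_j(x,y)},\frac{p(y)}{V_j(y,x)}\Big\},\qquad\text{and put}\quad r_j(p)=r(\mathcal E_j).\tag{10}$$
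These numbers will be the optimal rates. By (9), $r_0\le r_1$ and $r_0\le r_*$.

**Proposition 1** *Under (3), we have $r(\mathcal A_0,p)\ge r_*(p)$ and $r(\mathcal A_1,p)\ge r_1(p)$.*

*Proof* Let $P$ be the kernel of $\mathcal A_0$ and $j=*$, or the kernel of $\mathcal A_1$ and $j=1$.

For $x\ne y$, choose a label as follows. Take $k_0=1$ if $|y-x|\le\langle y\rangle$, and $k_0=0$ otherwise. Take $(2^{k_1},2^{k_2})$ within a factor 2 of $(\rho,a)$ if $j=*$, and of $(w,\rho)$ if $j=1$. These two lengths bound the components of $y-k_0x$ along and across the axis. Therefore $q_\lambda(x,y)\gtrsim1/V_j(x,y)$. Choose $\lambda'$ in the same way for $(y,x)$. By (8) and (9), for $S\ge2$,
$$J_j(x,y)\lesssim(\log S)^8J(x,y)\quad\text{if }|x|,|y|\le S\text{ and }|y-x|\ge1/S.\tag{11}$$

Let $0<r<r_j(p)$, and let $D$ be a ball for which $\mathcal E_j$ satisfies (4). Let $f:\mathbf R^d\to[0,1]$ vanish within distance 1 of $D$. For $R\ge3$, put $s=R^{-K}$ and $f_1=f1_{\{|x|\le R\}}$. Let $g$ be the convolution of $f_1$ with a standard mollifier of radius $s$. Then $g$ vanishes on $D$ and for $|x|>R+1$, and $|\nabla g|\lesssim1/s$.

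If $|x|\le R+1$ and $|y-x|\le s$, then $p(x)\asymp p(y)$ by (3). The labels with $k_0=1$ and $2^{k_1}=2^{k_2}\asymp s$ give $J(x,y)\gtrsim(\log R)^{-8}s^{-d}p(x)$ for these pairs. By Jensen's inequality, $\Pi((f_1-g)^2)\lesssim(\log R)^8\mathcal E_P(f_1)$. Since $\Pi((f-f_1)^2)\lesssim R^{-\eta}$, it follows that
$$\Pi((f-g)^2)+\mathcal E_P(g)\lesssim(\log R)^8\big(\mathcal E_P(f)+R^{-\eta}\big).\tag{12}$$

Now we bound $\mathcal E_j(g)$, taking $S=R^N$ and using $V_j\gtrsim\delta^{d+1}$. The pairs with $|y-x|<1/S$ contribute at most a constant times
$$s^{-2}R^{d+1}\int_{|v|<1/S}|v|^{1-d}\mathrm dv\lesssim R^{2K+d+1}/S.$$
The pairs with one point outside $\{|x|\le S\}$ contribute $O(R^dS^{-\eta})$. For a large fixed $N$, both terms are $O(R^{-\eta})$. To the remaining pairs we apply (11). Combining this with (12) and with (4) for $g$, we obtain
$$\Pi(f^2)^{1+1/r}\lesssim(\log R)^{16}\big(\mathcal E_P(f)+R^{-\eta}\big).$$
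Take $R=C\,\Pi(f^2)^{-(2+1/r)/\eta}$ with $C$ large. The term containing $R^{-\eta}$ is then absorbed by the left side. Hence $\mathcal E_P$ satisfies (4) with every smaller exponent, and Lemma 1 applies. □

### 3.2 Perturbed targets

Fix a smooth function $\chi\ge0$ with compact support in $(-1,1)$ and $\sum_{k\in\mathbf Z}\chi(t-k)=1$. Put $\chi_k(x)=\chi(\log_2\langle x\rangle-k)$ and
$$\xi_i(x)=\sum_{k\ge0}\chi_k(x)\varphi_{ik}(2^{-k}x)\qquad(i=0,\dots,d),\tag{13}$$
where the $\varphi_{ik}$ are polynomials of degree at most two. Let $M$ be a $d\times d$ matrix, and let
$$\psi(t)=t+c_0+c_1\sin t+c_2\cos t.$$
We take the coefficients of the $\varphi_{ik}$, the entries of $M-I$, and $c_0,c_1,c_2$ independent and uniform on $[-\varepsilon,\varepsilon]$. Their collection is denoted by $\omega$. Note that $|\nabla^m\xi_i(x)|\le C_m\varepsilon\langle x\rangle^{-m}$ for all $m\ge0$.

With $b=(\xi_1,\dots,\xi_d)$ and $u=1+\xi_0$, we consider two changes of coordinates:
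$$\textit{bent:}\quad B(x)=x+\langle x\rangle b(x),\qquad\qquad\textit{straight:}\quad B(x)=\frac{Mx+b(x)}{u(x)}.\tag{14}$$
A straight map sends each ray into a bounded neighbourhood of a ray. A bent map may curve it slightly at every scale. In both cases $|B(0)|+\|DB-I\|\le C\varepsilon$.

From now on, $\varepsilon>0$ is any number below a small constant depending only on $d$ and $\chi$. Then $B$ is a bi-Lipschitz diffeomorphism. Constants in $\lesssim$ may depend on $\varepsilon$, but not on $\omega$. The *perturbed target* is
$$p_\omega\propto\exp\ell_\omega,\qquad\ell_\omega=\psi(\log p\circ B),\tag{15}$$
and algorithms receive $\ell_\omega$. It satisfies (3), and $p_\omega\asymp p\circ B$.

In the rest of this section, the indices $j=0,1$ go with bent maps and the index $j=*$ goes with straight maps. We write $X=B(x)$ and $Y=B(y)$.

**Lemma 2** *Let $V_j^\omega$ be the function $V_j$ for the target $p_\omega$. Then $V_j^\omega(x,y)\asymp V_j(X,Y)$. In particular, $r_j(p_\omega)=r_j(p)$ for every $\omega$.*

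*Proof* We have $\langle X\rangle\asymp\langle x\rangle$ and $|Y-X|\asymp|y-x|$. So $\rho$ and $\delta$ change by bounded factors.

Consider $w$ for a bent map. The gradient of $p_\omega$ vanishes at $x$ exactly when that of $p$ vanishes at $X$. Otherwise, if $\Gamma$ is the unit gradient of $p$ at $X$, the unit gradient of $p_\omega$ at $x$ is
$$\gamma_\omega=DB(x)^T\Gamma/|DB(x)^T\Gamma|.\tag{16}$$
If $\delta>1/2$, then $w\asymp\rho$ for both pairs. If $\delta\le1/2$, then the bound $|D^2B(z)|\lesssim1/\langle z\rangle$ gives
$$\Gamma\cdot(Y-X)=|DB(x)^T\Gamma|\,\gamma_\omega\cdot(y-x)+O(\rho\delta).\tag{17}$$
Hence $w$ changes by a bounded factor.

Consider $a$ for a straight map. Put $\hat M=\operatorname{diag}(1,M)$ and $\xi=(\xi_0,\dots,\xi_d)$. Then $u(x)\hat X=\hat M\hat x+\xi(x)$ and $|\xi(y)-\xi(x)|\le C\varepsilon|y-x|/\langle x\rangle$. Therefore
$$\begin{aligned}u(x)u(y)\,\hat X\wedge\hat Y&=\big(\hat M\hat x+\xi(x)\big)\wedge\big(\hat M(\hat y-\hat x)+\xi(y)-\xi(x)\big)\\&=\hat M\hat x\wedge\hat M\hat y+O(\varepsilon|y-x|),\end{aligned}$$
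with a constant independent of $\varepsilon$. Since $|y-x|\le|\hat x\wedge\hat y|$, the length $a$ changes by a bounded factor.

The last claim follows by the substitution $f\mapsto f\circ B$ in (4). □

The idea of the next two lemmas is that the data at $x$ do not locate the point $B(y)$ within a set of volume smaller than $V_j$, whichever candidate $y$ is chosen.

**Lemma 3** *Let $\omega$ be uniform on $[-\varepsilon,\varepsilon]^m$. Let $Z$ be a $C^1$ map from a relatively open subset of this cube to a $k$-dimensional Riemannian manifold, and suppose that its fibres are convex. Suppose that at each $\omega$ there are $k$ vectors with entries bounded by $C_0$ whose images under $\mathrm dZ$ span a parallelepiped of volume at least $H(Z(\omega))>0$. Then $Z$ has a density at most $C/H$, where $C$ depends only on $m,k,\varepsilon,C_0$.*

*Proof* By the Cauchy–Binet formula, at each $\omega$ some set $I$ of $k$ coordinates gives a minor of $\mathrm dZ$ of absolute value at least $cH(Z(\omega))$. Let $\Omega_I$ be the set where $I$ has this property, and fix the coordinates outside $I$.

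The map $Z$ is injective on this slice of $\Omega_I$. Indeed, if two points had the same image, then $Z$ would be constant on the segment between them, and the minor would vanish at both. Now apply the change of variables formula on the slice, integrate over the other coordinates, and sum over $I$. □

Write $Q_\omega(x,\mathrm dy)=Q(x,\ell_\omega(x),\nabla\ell_\omega(x);\mathrm dy)$.

**Lemma 4** *Let $Q$ have order one if $j=1$, and order zero if $j\in\{0,*\}$. For every measurable $\Phi\ge0$ vanishing on the diagonal,*
$$\mathbf E\iint\Phi(B(x),B(y))\,Q_\omega(x,\mathrm dy)\,\mathrm dx\le C\|Q\|\iint\frac{\Phi(X,Y)}{V_j(X,Y)}\,\mathrm dX\,\mathrm dY,\tag{18}$$
*where $C$ does not depend on $Q$ or $\Phi$.*

*Proof* In the first three steps we fix $x\ne y$. We show that the following densities are bounded by a constant times
$$\langle x\rangle^{-d}\,1_{\{\langle X\rangle\asymp\langle x\rangle\}}\,/\,V_j(X,Y):\tag{19}$$

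- for $j=0,*$, the density of $(X,Y)$;
- for $j=1$, the density of $(X,\gamma_\omega,Y)$ on $\{\nabla p(X)\ne0\}$, with surface measure in the second variable.

These variables involve at most four values of $k$ in (13), so they depend on a bounded number of coordinates of $\omega$. Their fibres are convex. Indeed, for given $X$ and $Y$, the equations $B(x)=X$ and $B(y)=Y$ are affine in $\omega$ after clearing the denominator. Also, $X$ determines $\Gamma$, and prescribing (16) asks an affine function of $\omega$ to lie on a given half-line. By Lemmas 2 and 3, it is enough to find bounded variations of $\omega$ whose Jacobian is $\gtrsim\langle x\rangle^dV_j^\omega(x,y)$. A dot will denote the derivative along a variation.

*Step 1: available variations.* Call a function *admissible* if it has the form (13) with coefficients bounded by a constant. The function 1 is admissible.

Let $\tilde\chi$ be the sum of the $\chi_k$ with $|k-\log_2\langle x\rangle|\le5$. For a unit vector $e$, the function
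$$h_e(z)=\tilde\chi(z)\,e\cdot(z-x)/\langle x\rangle$$
is admissible. Call $x,y$ *close* if $1/8\le\langle y\rangle/\langle x\rangle\le8$. We have $\tilde\chi=1$ near $x$, and also near $y$ if the points are close.

There are admissible functions $h_1,h_2$ with
$$h_1(x)=h_2(x)=0,\qquad\nabla h_2(x)=0,\qquad h_1(y)\asymp\delta,\qquad h_2(y)\asymp\delta^2.$$
For close points, take $h_1=h_e$ with $e=(y-x)/|y-x|$, and $h_2(z)=\tilde\chi(z)|z-x|^2/\langle x\rangle^2$. Otherwise $\delta\asymp1$, and we take both functions equal to the sum of those $\chi_k$ which do not vanish at $y$.

*Step 2: bent maps.* The variation $\dot b=he$ gives $\dot B(z)=\langle z\rangle h(z)e$. With $h=1$, we move $X$ at speed $\langle x\rangle$ in any direction. With $h=h_1$, we have $\dot X=0$ and move $Y$ at speed $\asymp\rho$ in any direction. This proves the claim for $j=0$.

Let $j=1$. If $h(x)=0$, then $\dot X=0$ and $\dot\Gamma=0$, and
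$$D\dot B(x)^T\Gamma=(e\cdot\Gamma)\langle x\rangle\nabla h(x).$$
After the $d$ variations with $h=1$, we use the following ones.

1. Take $\dot b=h_e\Gamma$, where $e$ runs over an orthonormal basis of $\gamma_\omega^\perp$. These move $\gamma_\omega$ at speed $\asymp1$ in $d-1$ orthogonal directions.
2. Take $\dot b=h_1e$, where $e$ runs over an orthonormal basis of $\Gamma^\perp$. These have $\dot\gamma_\omega=0$ and move $Y$ along $e$ at speed $\asymp\rho$.
3. Take $\dot b=h_2\Gamma$, or, for close points, $\dot b=h_{\gamma_\omega}\Gamma$. Both have $\dot\gamma_\omega=0$. They move $Y$ along $\Gamma$ at speeds $\asymp\rho\delta$ and $\asymp|\gamma_\omega\cdot(y-x)|$, respectively. The faster one has speed $\gtrsim w$, where $w$ is computed for $p_\omega$.

The resulting matrix is block triangular, and its determinant is $\gtrsim\langle x\rangle^d\rho^{d-1}w$ in absolute value.

*Step 3: straight maps.* Here $u(z)\dot B(z)=\dot Mz+\dot b(z)-B(z)\dot u(z)$. For unit vectors $e\in\mathbf R^d$ and $\hat l\in\mathbf R^{d+1}$, there is a bounded variation with $\dot u=0$ and $\dot Mz+\dot b(z)=(\hat l\cdot\hat z)e$.

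The choice $\hat l=\hat x/|\hat x|$ moves $X$ at speed $\asymp\langle x\rangle$ in any direction. The choice $\hat l\perp\hat x$ with $\hat l\cdot\hat y=a$ has $\dot X=0$ and moves $Y$ at speed $\asymp a$ in any direction. Finally, the variation $\dot u=h_1$ has $\dot X=0$ and moves $Y$ at speed $\asymp\delta|Y|$. So we obtain a Jacobian of order
$$\langle x\rangle^da^{d-1}\max\{a,\delta|Y|\}\gtrsim\langle x\rangle^da^{d-1}\rho,$$
where we used $a\gtrsim\delta$. This completes the proof of (19).

*Step 4: averaging over $\psi$.* Put $\ell=\log p$. If $Q$ has order zero, or if $\nabla p(X)=0$, then $\mathbf E[Q_\omega(x,\cdot)\,|\,B]$ depends only on $x$ and $X$.

Otherwise, write
$$\ell_\omega(x)=\ell(X)+\alpha,\qquad\nabla\ell_\omega(x)=\beta|\nabla\ell(X)|\gamma_\omega,$$
where $\beta=\psi'(\ell(X))|DB(x)^T\Gamma|$. For each $t$, the variable $\psi'(t)=1+c_1\cos t-c_2\sin t$ has a density bounded uniformly in $t$. Given $c_1,c_2$, so does $\psi(t)$. Hence, given $B$, the pair $(\alpha,\beta)$ has a bounded density on $[-1,1]\times[1/2,2]$. It follows that
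$$\mathbf E[Q_\omega(x,\cdot)\,|\,B]\lesssim\int_{-1}^1\int_{1/2}^2Q\big(x,\ell(X)+\alpha,\beta|\nabla\ell(X)|\gamma_\omega;\cdot\big)\,\mathrm d\beta\,\mathrm d\alpha.$$
In all cases, we may therefore replace $Q_\omega$ by a kernel $\tilde Q$ of mass $\lesssim\|Q\|$ which depends on $\omega$ only through $X$ or through $(X,\gamma_\omega)$.

*Step 5: conclusion.* Fix $x$, and first suppose that $\tilde Q$ is carried by a fixed countable set. Apply (19) for each $y$ in this set and sum over $y$. For $j=1$, integrate also over the sphere. On $\{\nabla p(X)=0\}$ use the bound for $j=0$, since there $V_1=V_0$. We obtain
$$\mathbf E\int\Phi(X,B(y))\,\tilde Q(\mathrm dy)\lesssim\frac{\|Q\|}{\langle x\rangle^d}\iint_{\langle X\rangle\asymp\langle x\rangle}\frac{\Phi(X,Y)}{V_j(X,Y)}\,\mathrm dX\,\mathrm dY.$$
For general $\tilde Q$, round $y$ to finer and finer lattices. Dominated convergence gives the same inequality for continuous $\Phi$ with compact support off the diagonal. Both sides define Radon measures off the diagonal, so it holds for all measurable $\Phi\ge0$ vanishing on the diagonal.

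Finally, integrate over $x$. The integral of $\langle x\rangle^{-d}$ over $\{\langle x\rangle\asymp\langle X\rangle\}$ is bounded, and (18) follows. □

### 3.3 Optimality

The following theorem is our main result. The competitor $\mathcal A$ may depend on $p$ and $\varepsilon$.

**Theorem 1** *Let $p$ satisfy (3).*

*(i) Consider bent perturbations, and let $j\in\{0,1\}$. For every algorithm $\mathcal A$ of order $j$, almost surely*
$$r(\mathcal A,p_\omega)\le r(\mathcal A_j,p_\omega)=r_j(p).$$

*(ii) Consider straight perturbations. For every algorithm $\mathcal A$ of order zero, almost surely*
$$r(\mathcal A,p_\omega)\le r(\mathcal A_0,p_\omega)=r_*(p).$$

*Proof* Put $j=*$ in case (ii). Let $P_\omega$ be the kernel of $\mathcal A$ for $p_\omega$. We claim that
$$r(\mathcal E_{P_\omega})\le r_j(p)\quad\text{almost surely.}\tag{20}$$
Let $S$ be the set of pairs with $p(X)/V_j(X,Y)\le p(Y)/V_j(Y,X)$, and put
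$$\Phi_f(X,Y)=1_S(X,Y)\,p(X)\,(f(X)-f(Y))^2.$$
Each pair of distinct points lies in $S$ in at least one order. Reversibility, (6) and $p_\omega\asymp p\circ B$ therefore give
$$\mathcal E_{P_\omega}(f\circ B)\lesssim U_\omega(f):=\iint\Phi_f(B(x),B(y))\,Q_\omega(x,\mathrm dy)\,\mathrm dx.$$
By Lemma 4 and the definition of $S$, we have $\mathbf E\,U_\omega(f)\lesssim\mathcal E_j(f)$.

We may assume $r_j(p)<\infty$. Let $r>r_j(p)$. There are functions $f_k:\mathbf R^d\to[0,1]$ vanishing on $\{|x|\le k\}$ with $\mathcal E_j(f_k)<2^{-k}\Pi(f_k^2)^{1+1/r}$. The series
$$\sum_kU_\omega(f_k)\big/\Pi(f_k^2)^{1+1/r}$$
has finite expectation, so its terms tend to zero almost surely. Moreover, $\int(f_k\circ B)^2p_\omega\asymp\Pi(f_k^2)$, and $f_k\circ B$ vanishes on any given ball for large $k$. Thus (4) fails for $\mathcal E_{P_\omega}$ with exponent $r$, and hence with all larger exponents. Letting $r$ decrease to $r_j(p)$ along a sequence proves (20).

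By Lemma 1, $r(\mathcal A,p_\omega)\le r_j(p)$ almost surely. This also applies to the axial algorithm. By Proposition 1 and Lemma 2, the axial algorithm has rate at least $r_j(p_\omega)=r_j(p)$ for every $\omega$. □

One consequence is that the same algorithms are minimax over all classes that are stable under small perturbations.

**Corollary 1** *Let $\mathcal C$ be a class of targets satisfying (3), each given with an arbitrary normalizing constant. Suppose that for each $p\in\mathcal C$, all bent perturbations of some size belong to $\mathcal C$. Then every algorithm $\mathcal A$ of order $j$ satisfies*
$$\inf_{p\in\mathcal C}r(\mathcal A,p)\le\inf_{p\in\mathcal C}r(\mathcal A_j,p)=\inf_{p\in\mathcal C}r_j(p).$$
*The same holds for order zero with straight perturbations and $r_*$.*

*Proof* By Theorem 1, the infimum for any algorithm of the given order is at most $r_j(p)$ for each $p\in\mathcal C$. Proposition 1 gives the reverse bound for the axial algorithm. □

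For many targets, a linear perturbation is enough.

**Corollary 2** *Suppose that $p$ satisfies (3), and that $\nabla\log p(x)$ and $x\cdot\nabla\log p(x)$ are bounded. Let $Q(x,\mathrm dy)$ be any candidate kernel. For Lebesgue almost every invertible matrix $M$, the Metropolis–Hastings algorithm with candidate $Q$ and target proportional to $p(Mx)$ has rate at most that of $\mathcal A_0$.*

*Proof* For straight maps, the assumptions give $p_\omega(x)\asymp p(Mx)$. Off the diagonal, the measure $\Pi(\mathrm dx)P(x,\mathrm dy)$ is the minimum of $\Pi(\mathrm dx)Q(x,\mathrm dy)$ and its transpose (Tierney 1998). So comparable targets have the same $r(\mathcal E_P)$.

By (20), Fubini's theorem and Lemma 1, the rate is at most $r_*(p)$ for almost every $M$ near $I$. By Lemma 2 and Proposition 1, the rate of $\mathcal A_0$ is at least $r_*(p)$ for all these $M$. Apply this to $p(M_0x)$ for a countable dense set of invertible matrices $M_0$. □

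### 3.4 Langevin algorithms

The volumes $V_1$ and $V_0$ differ only for moves that are nearly tangent to a level set of $p$. An algorithm that does not favour such moves gains nothing from the gradient.

**Theorem 2** *Let $p$ satisfy (3), and let $\mathcal A$ have order one. Suppose that*
$$Q(x,l,g;\{y\ne x;\ w\le s\rho\})\lesssim s\qquad(0<s<1,\ g\ne0),\tag{21}$$
*where $w$ is computed with $\gamma=g/|g|$. Then for bent perturbations, almost surely*
$$r(\mathcal A,p_\omega)\le r_0(p)=r(\mathcal A_0,p_\omega).$$
*Condition (21) holds for every candidate $\mathrm N(x+\mu g,\sigma^2I)$, where $\mu$ and $\sigma>0$ are measurable scalar functions of $(x,l,g)$. It also holds for the transformed Langevin algorithm of Kamatani (2009).*

*Proof* For $i\ge0$, let $Q_i$ be the restriction of $Q$ to $\{2^{-i-1}<w/\rho\le2^{-i}\}$. Then $\|Q_i\|\lesssim2^{-i}$. By Lemma 2, the moves of $Q_i$ are mapped by $B$ into a set
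$$S_i=\{(X,Y);\ V_1(X,Y)\asymp2^{-i}V_0(X,Y)\}.$$
Apply Lemma 4 to $Q_i$ and $\Phi1_{S_i}$. The resulting bound is a constant times $\iint_{S_i}\Phi/V_0$. The sets $S_i$ have bounded overlap, so (18) holds for $Q$ with $V_0$ on the right. The proof of Theorem 1 now applies with $j=0$.

To verify (21), let $v=y-x=\mu g+\sigma(m+G)$, where $G$ is standard normal and $m$ is a bounded vector. Let $v_\perp$ be the part of $v$ orthogonal to $g$. If $w\le s\rho$ and $s\le1/2$, then $|\gamma\cdot v|\le2s|v_\perp|$. Given $v_\perp$, this event has probability $\lesssim s|v_\perp|/\sigma$. Taking expectations gives (21).

The transformed algorithm uses a $C^2$ diffeomorphism $F$ with $F(z)=|z|^{\beta-1}z$ for $|z|>1$, where $\beta\ge1$. In the coordinate $z=F^{-1}(x)$, its candidate has variance $hI$ and drift
$$\tfrac h2\big(DF(z)^Tg+\nabla\log\det DF(z)\big).$$
The second term is bounded, so (21) holds in this coordinate with the direction of $DF(z)^Tg$. All singular values of $DF(z)$ are $\asymp\langle F(z)\rangle/\langle z\rangle$, and $|D^2F(z)|\lesssim\langle F(z)\rangle/\langle z\rangle^2$. The first property shows that $F$ changes $\delta$ by a bounded factor. Taylor expansion, as in (17), then shows the same for $w/\rho$. Hence (21) holds in the original coordinate. □

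## 4 Calculation of the optimal rates

If $f$ vanishes on the unit ball, the pairs with one point in that ball give
$$\mathcal E_j(f)\gtrsim\int f(x)^2\min\{p(x),\langle x\rangle^{-d}\}\,\mathrm dx.\tag{22}$$
So all three optimal rates are infinite when $p(x)=O(|x|^{-d})$. This covers the spherically symmetric decreasing densities. We now turn to targets for which this bound can fail.

Put $L=\log R$, and write $A\preceq B$ if $A\lesssim L^CB$ for large $R$. Let $f_R(x)=\phi(|x|/R)$, where $\phi$ is a Lipschitz function with values in $[0,1]$, supported in $[1,4]$ and equal to 1 on $[2,3]$. In both examples, $\Pi(|x|>R)\asymp\Pi(f_R^2)\asymp R^{-\nu}$ for some $\nu>0$. Definition (4) gives two criteria.

- **(U)** If $\theta>0$ and $\mathcal E_j(f_R)\preceq R^{-\nu-\theta}$, then $r_j\le\nu/\theta$.
- **(L)** If $\Pi(f^2)\preceq R^\theta\mathcal E_j(f)+R^{-\nu}$ for all $f:\mathbf R^d\to[0,1]$ vanishing on a fixed ball, then $r_j\ge\nu/\theta$. Here $\nu/0=\infty$.

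For (L), take $R$ to be a large multiple of $\Pi(f^2)^{-1/\nu'}$ with $\nu'<\nu$.

In (U), it is enough to consider pairs with $R\le|x|\le4R$, and then $|f_R(x)-f_R(y)|\lesssim\delta$. Call such a pair *near* if $\delta$ is below a small constant depending on $d$, and *far* otherwise. For far pairs and $j=0,1$,
$$J_j(x,y)\lesssim\min\{p(x)\langle y\rangle^{-d},\ p(y)R^{-d}\}.\tag{23}$$
We divide the near pairs according to the dyadic size $\rho$ of $|y-x|$, so that $\delta\asymp\rho/R$. For a coordinate box $H$ with sides $l_i\lesssim\rho$ and any unit vector $\gamma$,
$$\int_H\frac{\mathrm dy}{|\gamma\cdot(y-x)|+\rho^2/R}\lesssim\frac{|H|\log(R/\rho)}{\max\{\rho^2/R,\ \min_il_i\}}.\tag{24}$$
To see this, integrate first along a coordinate with $|\gamma_i|\ge d^{-1/2}$.

### 4.1 Product of Cauchy densities

This is Example 2 of Kamatani (2009).

**Theorem 3** *Let $p(x)\propto\prod_{i=1}^d(1+x_i^2)^{-1}$. Then $r_*(p)=\infty$. If $d\ge6$, then $r_0(p)=r_1(p)=1/2$, and the lazy random-walk algorithm with Gaussian increments has rate at least $1/2$ on every bent perturbation.*

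*Proof* Here $\nu=1$. For the first claim, let $X_0\sim\Pi$ and $X_{k+1}=\lambda_kX_k+U_k$. The $\lambda_k$ are uniform on $[1/2,3/4]$, the $U_k$ are uniform on the unit ball, and all are independent.

Given the $\lambda_i$, and for $k\ge1$, the point $X_k$ is the sum of $\Lambda X_0$, with $\Lambda\le1$, and an independent vector of length at most 4 with bounded density. Its density at $y$ is therefore
$$\lesssim\prod_i\mathbf P(|\Lambda X_{0,i}-y_i|\le4)\lesssim p(y).$$
The transition density from $x$ to $y$ is $\lesssim1/\langle x\rangle$. Where it is positive, we have $p(y)\gtrsim p(x)$ and $a(x,y),a(y,x)\le4$, so $J_*(x,y)\gtrsim p(x)/\langle x\rangle$. Hence
$$\mathbf E(f(X_{k+1})-f(X_k))^2\lesssim\mathcal E_*(f)\quad\text{uniformly in }k.$$
If $|X_0|\le R$, then $|X_k|\le5$ after a deterministic number $O(L)$ of steps. For $f$ vanishing on $\{|x|\le5\}$, we obtain $\Pi(f^2)\lesssim L^2\mathcal E_*(f)+R^{-1}$. This is (L) with $\theta=0$.

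Next, we prove (U) for $j=1$ and $\theta=2$. By (23), the far pairs contribute at most a constant times
$$R^{-d/2}\int_{|x|\le4R}p(x)^{1/2}\mathrm dx\int p(y)^{1/2}\langle y\rangle^{-d/2}\mathrm dy\preceq R^{-d/2}\le R^{-3}.$$
For near pairs, we use
$$J_1(x,y)\le\sqrt{p(x)p(y)}\,\big(V_1(x,y)^{-1}+V_1(y,x)^{-1}\big).$$
Both points have norm $\asymp R$, so by symmetry it is enough to treat the first term. Apply (24) on cubes of side $\min\{1,\rho\}$, on which $p$ varies by a bounded factor.

A scale $\rho\le1$ contributes $\lesssim\rho^2R^{-3}\log(R/\rho)$. A scale $\rho\ge1$ contributes
$$\preceq\Big(\frac\rho R\Big)^2\rho^{1-d}\iint_{|x|\asymp R,\ |y-x|\lesssim\rho}\sqrt{p(x)p(y)}\,\mathrm dx\,\mathrm dy\preceq\rho^{4-d}R^{-3}.$$
In the last integral, the largest coordinate of $x$ gives a factor $O(\rho/R)$, and each other coordinate gives $O(L^2)$. Summing over the scales, we obtain $r_1\le1/2$.

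Finally, let $\bar f_k$ be the average of $f$ on the unit cube centred at $k\in\mathbf Z^d$, and let $f$ vanish on the central cube. Join each $k$ with $|k|_\infty\le R$ to the origin by bringing its coordinates to zero in order. These paths have length at most $dR$. The sum of $p(k)$ over the paths through an edge at $k'$ is $\lesssim Rp(k')$. The Schwarz inequality gives
$$\sum_{|k|_\infty\le R}p(k)\bar f_k^2\lesssim R^2\sum_{|k-k'|=1}p(k)(\bar f_k-\bar f_{k'})^2.$$
Adding the variances within the cubes, we get
$$\Pi(f^2)\lesssim R^2\iint_{|y-x|\le2\sqrt d}(f(x)-f(y))^2\min\{p(x),p(y)\}\,\mathrm dx\,\mathrm dy+R^{-1}.$$
The double integral is $\lesssim\mathcal E_0(f)$, so $r_0\ge1/2$. It is also bounded by a constant times the Dirichlet form of $f\circ B$ for the Gaussian random-walk algorithm on $p_\omega$. Lemma 1 gives the last claim. □

Thus $\mathcal A_0$ converges faster than every polynomial as long as the ridges are straight. After almost every bending, however small, no given algorithm of order one improves on the plain random walk when $d\ge6$.

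### 4.2 Funnels

Let $m=d-1$, $\nu>0$ and $\kappa_1\ge\dots\ge\kappa_m>0$. Write $x=(t,z_1,\dots,z_m)$, $s_i(t)=\langle t\rangle^{1-\kappa_i}$ and $\zeta_i=z_i/s_i(t)$. Consider
$$p(x)\propto\langle t\rangle^{-1-\nu}\prod_{i=1}^ms_i(t)^{-1}e^{-\zeta_i^2/2}.\tag{25}$$
So $t$ has a scaled Student distribution, and given $t$, the $z_i$ are independent and normal with standard deviations $s_i(t)$. Condition (3) holds. Random-walk algorithms on ridges of vanishing width were studied by Beskos et al. (2018).

Define three exponents:

- $\theta_0$ is the sum of the two largest entries of $(\kappa_1,\dots,\kappa_m,0)$;
- $\theta_1$ is the sum of the two largest entries of $(\kappa_1/2,\kappa_1/2,\kappa_2,\dots,\kappa_m)$;
- $\theta_\infty=(\kappa_1+\dots+\kappa_m-\nu)_+$.

**Theorem 4** *For the density (25),*
$$r_j(p)=\frac\nu{\min\{\theta_j,\theta_\infty\}}\qquad(j=0,1).$$

*Proof* For $\tau\ge0$, put
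$$\Theta_0(\tau)=2\tau+\sum_{i\ge1}(\kappa_i-\tau)_+,\qquad\Theta_1(\tau)=2\tau+(\kappa_1-2\tau)_++\sum_{i\ge2}(\kappa_i-\tau)_+.$$
The minimum of $\Theta_j$ is $\theta_j$. It is attained at the second largest entry of the corresponding list, which is at most $\kappa_1$.

*Upper bound.* Let $G=\{|x|\le R^N,\ |\zeta|_\infty\le L\}$, so that $\Pi(G^c)\lesssim R^{-N\nu}$. By (23), the pairs with $|y|>R^N$ contribute $O(R^{-N\nu})$ to $\mathcal E_j(f_R)$. By (9), for $|x|\le R^N$,
$$\int_{|y|\le R^N}\frac{\delta^2}{V_j}\,\mathrm dy\le\int_{|y|\le R^N}\delta\rho^{-d}\,\mathrm dy\lesssim L.$$
So the other pairs with a point outside $G$ contribute $O(LR^{-N\nu})$. We take $N$ large and keep only pairs in $G\times G$.

The set $G\cap\{R\le|x|\le4R\}$ has volume $\preceq R^{d-\sum\kappa_i}$. By (23), the far pairs contribute $\preceq R^{-\sum\kappa_i}$.

Consider near pairs at scale $\rho=R^{1-\tau}$. For given $x$, the point $y$ lies in a box with sides of order $\rho$ and $\min\{\rho,LR^{1-\kappa_i}\}$, $i=1,\dots,m$. For $j=0$ we use its volume, and for $j=1$ we use (24). In both cases, the contribution is
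$$\preceq\log(R/\rho)\,R^{-\nu-\Theta_j(\tau)}.$$
Since $\Theta_j(\tau)\ge\max\{\theta_j,2\tau\}$, the sum over dyadic scales is $\preceq R^{-\nu-\theta_j}$. If $\theta_\infty>0$, criterion (U) gives the upper bound. If $\theta_\infty=0$, there is nothing to prove.

*Lower bound.* Let $f$ vanish on the unit ball. Since $\langle x\rangle\le\langle t\rangle\langle\zeta\rangle$, we have $p(x)\langle x\rangle^d\lesssim\langle t\rangle^{\theta_\infty}$. By (22),
$$\Pi(f^21_{\{|t|\le R\}})\lesssim R^{\theta_\infty}\mathcal E_j(f)\qquad(R\ge1).\tag{26}$$
This proves (L) with $\theta_\infty$. It remains to prove (L) with $\theta_j$. By (26) and symmetry, we need only consider $1\le t\le R$.

Let $\tau\le\kappa_1$ minimize $\Theta_j$. Put $t_0=1$ and
$$\delta_k=t_k^{-\tau},\qquad\rho_k=t_k\delta_k,\qquad t_{k+1}=t_k+\rho_k,\qquad I_k=[t_k,t_{k+1}).$$
Then $\mu_k:=\Pi(t\in I_k)\asymp t_k^{-\nu}\delta_k$. Below, $k$ ranges over the indices with $t_k\le R$.

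Let $Z$ be a standard normal vector in $\mathbf R^m$ conditioned on $|Z|_\infty\le L$. Define the cells
$$C_k=\Big\{x;\ t\in I_k,\ \ |\zeta_1|\ge\frac1{2L},\ \ |\zeta_i-Z_i|\le\frac{\min\{1,t_k^{\kappa_i-\tau}\}}L\ \ (1\le i\le m)\Big\}.$$
Because $\tau\le\kappa_1$, the lower bound on $|\zeta_1|$ removes at most half of the volume. Hence
$$|C_k|\asymp v_k:=L^{-m}\rho_k\prod_i\min\{s_i(t_k),\rho_k\}.$$
Given $Z$, choose points $Y_k$ independently and uniformly in $C_k$. Let $X_k$ be the point with $\zeta=Z$ whose first coordinate is drawn independently from the law of $t$ given $t\in I_k$.

The normal density varies by a bounded factor on the $\zeta$-range of a cell. Therefore $X_k$ and $Y_k$ have densities $\lesssim p/\mu_k$. The pairs $(X_k,Y_k)$ and $(Y_k,Y_{k-1})$ have joint densities $\lesssim p(x)/(\mu_kv_k)$. On their supports, $p(x)\asymp p(y)$ and $|y-x|\lesssim L\rho_k$. In both orders of each pair, we thus have
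$$V_j/v_k\le V_0/v_k\preceq\delta_k^2\,t_k^{\Theta_0(\tau)}\le t_k^{\theta_j}.\tag{27}$$
The last inequality uses $\Theta_0(\tau)\le\Theta_1(\tau)+\tau$.

For the pair $(Y_k,Y_{k-1})$, in either order, we can also bound $w$. At its points, $|\partial_t\log p|\lesssim L^2/t_k$ and $|\partial_{z_i}\log p|\lesssim L/s_i(t_k)$. The corresponding components of $y-x$ are $O(t_k)$ and $O(Ls_i(t_k))$. So $|\nabla\log p(x)\cdot(y-x)|\lesssim L^2$. On the other hand,
$$|\nabla\log p(x)|\ge|\zeta_1|/s_1(t)\gtrsim1/(Ls_1(t_k)).$$
Hence $w\preceq s_1(t_k)+\rho_k\delta_k$. For this pair and for both $j=0,1$, it follows that
$$V_j/v_k\preceq\delta_k^2\,t_k^{\Theta_j(\tau)}=\delta_k^2\,t_k^{\theta_j}.\tag{28}$$

The intervals $I_k$ are disjoint. So (27), (28) and the density bounds give
$$\sum_k\mu_k\mathbf E(f(X_k)-f(Y_k))^2+\sum_{k\ge1}\frac{\mu_k}{\delta_k^2}\mathbf E(f(Y_k)-f(Y_{k-1}))^2\preceq R^{\theta_j}\mathcal E_j(f).$$
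We have $\sum_k\delta_k\lesssim L$ and $\sum_{k\ge i}\mu_k\lesssim\mu_i/\delta_i$. The Schwarz inequality with weights $\delta_i$ yields
$$\sum_k\mu_k(f(Y_k)-f(Y_0))^2\lesssim L\sum_{i\ge1}\frac{\mu_i}{\delta_i^2}(f(Y_i)-f(Y_{i-1}))^2.$$
Also, $\mathbf Ef(Y_0)^2\lesssim\mathcal E_j(f)$ by (26) with $R=2$. Altogether,
$$\Pi\big(f^21_{\{1\le t\le R,\ |\zeta|_\infty\le L\}}\big)\le\sum_k\mu_k\mathbf Ef(X_k)^2\preceq R^{\theta_j}\mathcal E_j(f).$$
The set where $|t|>R$ or $|\zeta|_\infty>L$ has probability $O(R^{-\nu})$. This proves (L). □

*Example 1* (*The gradient helps, but the Langevin drift does not*) Take $\kappa_1=1$, $\kappa_2=\dots=\kappa_m=1/2$ and $d\ge2\nu+3$. Given $t$, the variable $z_1$ has variance 1 and the other $z_i$ have variance $\langle t\rangle$. Then $\theta_0=3/2$, $\theta_1=1$ and $\theta_\infty\ge3/2$, so
$$r_0(p)=\frac{2\nu}3,\qquad r_1(p)=\nu.$$
For almost every bent perturbation, $\mathcal A_1$ has rate $\nu$. Any given gradient-free algorithm of the form (6) has rate at most $2\nu/3$. By Theorem 2, so does the Langevin algorithm, with or without Kamatani's transformation.

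## 5 Conclusion

At the level of polynomial rates, the choice of the candidate kernel has a universal answer. It is a Gaussian mixture with two random scales, whose axis is the position or the gradient. A competitor using the same information can have a better rate only on a null set of perturbations.

This also clarifies the role of symmetry. For spherically symmetric decreasing targets, all optimal rates are infinite. Without symmetry, the optimal rate can be finite, and the gradient can increase it. The increase comes from moves along level sets, which the Langevin drift does not provide.

Our constants depend on the dimension, and the rate (2) does not distinguish geometric convergence from other superpolynomial convergence. Condition (6) excludes non-reversible chains, adaptive algorithms, and candidates built from evaluations at several points, such as Hamiltonian Monte Carlo. We have not determined the best algorithm of order one under straight perturbations.

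## References

Andrieu, C., Lee, A., Power, S., Wang, A. Q. (2023). Weak Poincaré inequalities for Markov chains: theory and applications. arXiv:2312.11689.

Beskos, A., Roberts, G., Thiery, A., Pillai, N. (2018). Asymptotic analysis of the random walk Metropolis algorithm on ridged densities. *The Annals of Applied Probability*, *28*, 2966–3001.

Brešar, M., Mijatović, A. (2026). Diffeomorphic Markov chain Monte Carlo: fast mixing for heavy-tailed distributions. arXiv:2608.04284.

Brešar, M., Mijatović, A., Roberts, G. (2025). Ergodic central limit theorem for subgeometric Markov chains. arXiv:2512.18255.

Brown, A., Jones, G. L. (2022). Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances. arXiv:2212.05955.

Dutta, S. (2010). Multiplicative random walk Metropolis–Hastings on the real line. arXiv:1008.5227.

Grazzi, S., Liu, S., Roberts, G. O., Yang, J. (2026a). Sub-Cauchy sampling: escaping the dark side of the moon. arXiv:2601.11066.

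Grazzi, S., Livingstone, S., Riou-Durand, L. (2026b). On randomized step sizes in Metropolis–Hastings algorithms. arXiv:2601.19710.

Jarner, S. F., Roberts, G. O. (2007). Convergence of heavy-tailed Monte Carlo Markov chain algorithms. *Scandinavian Journal of Statistics*, *34*, 781–815.

Johnson, L. T., Geyer, C. J. (2012). Variable transformation to obtain geometric ergodicity in the random-walk Metropolis algorithm. *The Annals of Statistics*, *40*, 3050–3076.

Kamatani, K. (2009). Metropolis–Hastings algorithms with acceptance ratios of nearly 1. *Annals of the Institute of Statistical Mathematics*, *61*, 949–967.

Kamatani, K. (2014). Rate optimality of random walk Metropolis algorithm in high-dimension with heavy-tailed target distribution. arXiv:1406.5392.

Kamatani, K. (2017). Ergodicity of Markov chain Monte Carlo with reversible proposal. *Journal of Applied Probability*, *54*, 638–654.

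Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics*, *1*, 277–330.

Ludkin, M., Sherlock, C. (2023). Hug and hop: a discrete-time, nonreversible Markov chain Monte Carlo algorithm. *Biometrika*, *110*, 301–318.

Mallik, A., Jones, G. L. (2017). Directional Metropolis–Hastings. arXiv:1710.09759.

Röckner, M., Wang, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *Journal of Functional Analysis*, *185*, 564–603.

Tierney, L. (1998). A note on Metropolis–Hastings kernels for general state spaces. *The Annals of Applied Probability*, *8*, 1–9.

Yang, J., Łatuszyński, K., Roberts, G. O. (2024). Stereographic Markov chain Monte Carlo. *The Annals of Statistics*, *52*, 2692–2713.
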